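# A short equilibrium analysis of decentralized epidemic management with opinion dynamics: counterexamples and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the epidemic management game of Lindamulage De Silva, Lasaulce, Morărescu and Varma. Their main theorem asserts that the game has a unique generalized Nash equilibrium (GNE) whenever every region gives positive weight to the global reproduction number. We show that, as stated, both existence and uniqueness can fail. We then give a short proof of a corrected theorem, for finite costs and the logarithmic budgets used in the original proof. A GNE exists if each region can meet its constraints whatever the others do. It is unique if, in addition, the constraints are uncoupled, the initial opinions are positive, and the local weights are small enough relative to the global ones. The proof needs no auxiliary game. It rests on one sum-of-squares identity for the spectral radius.

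## I. Introduction

When regions manage an epidemic separately, each one pays for its own measures while the benefits spread over the whole network. The resulting loss is usually measured by comparing an equilibrium with the centralized optimum. One therefore needs to know whether there is an equilibrium and whether there are several.

For a networked SIR game without opinions, these questions were answered in [2] under weak-interconnection and diagonal-dominance conditions. The model of [1] adds opinion dynamics, a spectral radius cost and coupled constraints. Its main theorem [1, Prop. 1] claims existence and uniqueness of the GNE under the sole condition that all the weights $b_k^{\rm global}$ of the global reproduction number are positive. The argument builds an auxiliary game with an extra player and one variable for each path of the influence graph, and then applies Rosen's theory [3]. We know of no other proof, and of no earlier correction.

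The tools used here are classical. Convexity of the spectral radius in logarithmic variables is due to Kingman [4], and Nussbaum [5] analyzed when it is strict. The same change of variables underlies the geometric programs used for centralized epidemic control [6], [7]. Our key identity is the familiar Cauchy–Schwarz proof of Kingman's theorem with the remainder kept. We combine it with Debreu's existence theorem [8], a known continuity property of convex correspondences on polytopes [9], and the projection method for strongly monotone problems [10]. Coupled constraints are known to cause multiplicity or absence of equilibria in other games [11], [12].

Relative to [1], this paper makes three contributions. First, it shows that **[1, Prop. 1] is false as stated, so that no proof at full strength is possible**. Uniqueness fails even without coupled constraints. Second, it proves a corrected theorem directly in the original game, under the conditions listed in the abstract. Each of the four conditions on feasibility, coupling, opinions and weights comes with an example showing that it cannot be deleted. Third, the same argument gives a convex formulation of the centralized problem and, under the conditions for uniqueness, a geometrically convergent algorithm.

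Sec. II recalls the model, Sec. III states the results, and Sec. IV gives the counterexamples. The proofs of the results are in the Appendix and use no result of [1].

## II. Problem statement

The regions are indexed by $k\in\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Influence campaigns take place at the steps $n=0,\dots,N$.

### A. Dynamical System Model

The data are the transmission rates $B^0=[\beta^0_{k\ell}]\ge0$, the drift amplitudes $\widehat B=[\widehat\beta_{k\ell}]\ge0$, the recovery rates $\gamma_k>0$, the influence matrices $P(n)=[p_{k\ell}(n)]$, and the initial opinions $\theta(0)\in[0,1]^K$. The neighbor sets are $\mathcal N_k=\{\ell:\beta^0_{k\ell}>0\}$ and $\widehat{\mathcal N}_k(n)=\{\ell:p_{k\ell}(n)>0\}$. Region $k$ chooses

$$u_{k\ell}\in[u^{\min}_{k\ell},u^{\max}_{k\ell}]\subseteq[0,\beta^0_{k\ell}]\quad(\ell\in\mathcal N_k),\qquad v_{k\ell}(n)\in[v^{\min}_{k\ell},v^{\max}_{k\ell}]\subseteq[0,1]\quad(\ell\in\widehat{\mathcal N}_k(n)).$$

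Controls on absent links have no effect and are omitted. The opinions follow

$$\theta_k(n+1)=\sum_{\ell\in\widehat{\mathcal N}_k(n)}v_{k\ell}(n)\,p_{k\ell}(n)\,\theta_\ell(n).\tag{1}$$

Write $y_{k\ell}=\beta^0_{k\ell}-u_{k\ell}$. The SIR dynamics enter the game only through the matrices $M(n)$, $0\le n\le N+1$, with entries

$$M_{k\ell}(n)=\frac{y_{k\ell}+\widehat\beta_{k\ell}\,\theta_k(n)}{\gamma_k}\quad\text{if }\ell\in\mathcal N_k,\qquad M_{k\ell}(n)=0\quad\text{otherwise}.\tag{2}$$

The spectral radius $\rho(M(n))$ is the global reproduction number. The row sum $R_k(n)=\sum_\ell M_{k\ell}(n)$ is the local one.

**Assumption 1** (in force throughout).

1. $B^0$ and $\widehat B$ have the same zero entries.
2. Each $P(n)$ is row-stochastic.
3. Each $M(n)$ is irreducible.
4. On every link, $u^{\max}_{k\ell}<\beta^0_{k\ell}$ and $v^{\min}_{k\ell}>0$.

Conditions 1–3 are those of [1]. Condition 4 is implicit there: it makes the logarithmic costs finite and the logarithmic action sets compact.

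### B. Generalized Strategic Form Game Model

We describe the action of Region $k$ by the vector $x_k$ of its numbers $\log y_{k\ell}$ and $\log v_{k\ell}(n)$. This only relabels each region's own actions, so it preserves the equilibria. The cost of Region $k$ is

$$J_k(x)=A_k(x_k)+b_k^{\rm global}S(x)+\sum_{n=0}^{N+1}\big[b_k^{\rm local}R_k(n)+d_k\theta_k(n)\big],\tag{3}$$

where

$$S(x)=\sum_{n=0}^{N+1}\rho(M(n)),\qquad A_k(x_k)=-a_k\sum_{\ell\in\mathcal N_k}\log\frac{y_{k\ell}}{\beta^0_{k\ell}}-c_k\sum_{n=0}^N\sum_{\ell\in\widehat{\mathcal N}_k(n)}\log v_{k\ell}(n).$$

The weights $a_k,b_k^{\rm global},b_k^{\rm local},c_k,d_k$ are nonnegative, and $A_k$ is affine. Each region has the *budgets*

$$-\sum_{\ell\in\mathcal N_k}\log\frac{y_{k\ell}}{\beta^0_{k\ell}}\le\psi_k,\qquad-\sum_{\ell\in\widehat{\mathcal N}_k(n)}\log v_{k\ell}(n)\le\widehat\psi_k(n).\tag{4}$$

Together with the action bounds, these define a compact polytope $X_k$, which we take to be nonempty. Let $X=\prod_kX_k$. Each region must also respect the *caps*

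$$R_k(n)\le R_k^{\max},\qquad\theta_k(n)\le\theta_k^{\max},\qquad0\le n\le N+1.\tag{5}$$

Budgets and caps may be infinite. Let $\mathcal C_k(x_{-k})$ be the set of $x_k\in X_k$ that satisfy the caps of Region $k$, and let $\mathcal C$ be the set of $x\in X$ that satisfy all the caps. The caps are *uncoupled* if no $\mathcal C_k(x_{-k})$ depends on $x_{-k}\in X_{-k}$, as happens when they are infinite. We call this game $\mathcal G$.

*Remark 1.* In [1, Eq. (4)] the budgets are printed as $\sum_\ell u_{k\ell}/\beta^0_{k\ell}\le\phi_k$ and $\sum_\ell1/v_{k\ell}(n)\ge\widehat\phi_k(n)$. The proof there uses logarithmic budgets instead [1, Remark 3 and Eq. (16)]. The two forms are not equivalent, and our propositions concern the logarithmic one. Our counterexamples have vacuous budgets, so they apply to both.

## III. Generalized Nash Equilibrium Analysis

We keep the solution concept of [1].

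**Definition 1.** A profile $x^\star\in\mathcal C$ is a GNE of $\mathcal G$ if, for every $k$, $x_k^\star$ minimizes $J_k(\cdot,x^\star_{-k})$ over $\mathcal C_k(x^\star_{-k})$.

### A. Existence and uniqueness analysis

The following result replaces [1, Prop. 1].

**Proposition 1.**

(a) *If $\mathcal C_k(x_{-k})\neq\emptyset$ for every $k$ and every $x_{-k}\in X_{-k}$, then $\mathcal G$ has a GNE.*

(b) *Suppose that $\theta_k(0)>0$ for all $k$. There is a finite constant $\kappa>0$, independent of the weights and the caps, with the following property. If the caps are uncoupled, $\mathcal C\ne\emptyset$, and*

$$b_k^{\rm global}>\kappa\,(b_k^{\rm local}+d_k)\quad\text{for all }k,\tag{6}$$

*then $\mathcal G$ has exactly one GNE.*

**Proof.** See Appendix-B. ∎

When $b_k^{\rm local}=d_k=0$, condition (6) is exactly the hypothesis $b_k^{\rm global}>0$ of [1]. The simulations of [1] make this choice, with infinite caps and positive initial opinions, so uniqueness does hold in that setting. The game then has the weighted potential $S+\sum_kA_k/b_k^{\rm global}$ in the sense of [13], and the GNE is its minimizer.

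### B. Efficiency measures

The Price of Anarchy is the largest value of $J=\sum_kJ_k$ at a GNE, divided by $\min_{\mathcal C}J$. Computing the denominator requires none of the hypotheses of Proposition 1.

**Proposition 2.** *Minimizing $J$ over $\mathcal C$ is a convex program in at most $(N+2)K^2$ variables.*

**Proof.** See Appendix-C. ∎

The program in [1] has more than $K^{N+2}$ variables.

### C. GNE determination algorithm

Let all $b_k^{\rm global}$ be positive and let $\mathcal C\neq\emptyset$. For a step size $h>0$, define

$$F(x)=\Big(\nabla_{x_k}J_k(x)\big/b_k^{\rm global}\Big)_{k\in\mathcal K},\qquad T(x)=\Pi_{\mathcal C}\big(x-hF(x)\big),$$

where $\Pi_{\mathcal C}$ is the Euclidean projection onto the compact convex set $\mathcal C$. The fixed points of $T$ are the points $x^\star\in\mathcal C$ such that

$$F(x^\star)^\top(x-x^\star)\ge0\quad\text{for all }x\in\mathcal C.\tag{7}$$

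These are the *variational equilibria* [11], the multiplier-free form of Rosen's normalized equilibria. They also cover a second reading of [1], suggested by its appendix, in which the caps are *shared*: a region may only deviate to profiles that remain in $\mathcal C$.

**Proposition 3.** *Let $\mathcal C\ne\emptyset$ and $b_k^{\rm global}>0$ for all $k$.*

(a) *A variational equilibrium exists, and it is an equilibrium of the game with shared caps.*

(b) *If all $\theta_k(0)$ are positive and (6) holds, the variational equilibrium is unique. For every small enough $h$, the iteration $x\leftarrow T(x)$ converges to it geometrically from any point of $\mathcal C$. If the caps are also uncoupled, the limit is the GNE of $\mathcal G$.*

**Proof.** See Appendix-D. ∎

## IV. Counterexample analysis

All the examples have $\gamma_k=b_k^{\rm global}=1$ and satisfy Assumption 1, so they meet the hypotheses of [1, Prop. 1]. Unless stated otherwise, the other weights are zero, the budgets and caps are vacuous, and the action intervals are the single points $u_{k\ell}=0$ and $v_{k\ell}=1$. The costs are convex in $x$ (Appendix-A), so first-order conditions characterize best responses.

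**Example 1: two equilibria without coupled constraints.** Take $K=3$, $N=9$ and $\theta(0)=(1,1,1)$. Let $Z$ be the permutation matrix with $Z_{12}=Z_{23}=Z_{31}=1$, and put $\widehat B=Z$ and $B^0=\varepsilon Z$. Every row of $P(0)$ is $(0,0,1)$ and every row of $P(1)$ is $(1,0,0)$. Put $P(2)=Z$ and $P(n)=I$ for $n\ge3$. The free controls are

$$\sigma=v_{13}(0)\in[2/5,1],\qquad\tau=v_{21}(1)\in[1/8,1].$$

These two links occur at no other step. By (1),

$$\theta(1)=(\sigma,1,1),\qquad\theta(2)=(\sigma,\sigma\tau,\sigma),\qquad\theta(3)=\dots=\theta(10)=(\sigma\tau,\sigma,\sigma).$$

Moreover $\rho(M(n))=\prod_k(\varepsilon+\theta_k(n))^{1/3}$. Take $d_1=2$, $c_1=11$ and $c_2=4/3$. As $\varepsilon\to0$, the functions $S,J_1,J_2$ converge, together with their derivatives, to

$$S=1+\sigma^{1/3}+9\sigma\tau^{1/3},\qquad J_1=S+2(1+2\sigma+8\sigma\tau)-11\log\sigma,\qquad J_2=S-\tfrac43\log\tau.$$

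In this limit,

$$\sigma\partial_\sigma J_1=\tfrac13\sigma^{1/3}+9\sigma\tau^{1/3}+4\sigma+16\sigma\tau-11,\qquad\tau\partial_\tau J_2=3\sigma\tau^{1/3}-\tfrac43.$$

| $(\sigma,\tau)$ | $\sigma\partial_\sigma J_1$ | $\tau\partial_\tau J_2$ |
|---|---|---|
| $(1,\ 1/8)$ | $-1/6$ | $1/6$ |
| $(2/5,\ 1)$ | $3/5+\frac13(2/5)^{1/3}$ | $-2/15$ |

At both corners, the control at its upper bound has a negative derivative and the control at its lower bound has a positive one. These strict signs persist for small $\varepsilon>0$. Hence **both corners are GNEs**.

*Remark 2.* The zeros and single-point intervals are not the cause. Fix a small $\varepsilon$ and perturb the data slightly, so that all weights and all entries of $B^0,\widehat B,P(n)$ are positive and all intervals have positive length. Freeze $(\sigma,\tau)$ at either corner. The game in the remaining coordinates has an equilibrium by Debreu's theorem (Appendix-B). The opinions, the matrices $M(n)$ and their derivatives in $(\sigma,\tau)$ are uniformly close to the unperturbed ones, so the signs in the table persist. The first-order conditions then hold in every coordinate, and each corner again yields a GNE.

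**Example 2: a coupled cap gives two equilibria, or none.** Take $K=N=2$ and

$$W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B^0=\begin{pmatrix}0&1\\\varepsilon&0\end{pmatrix},\quad\widehat B=P(1)=P(2)=W,\quad P(0)=I,\quad\theta(0)=(\varepsilon,1).$$

The free controls are $y=y_{12}\in[y^{\min},1]$ and $\tau=v_{22}(0)\in[1/2,1]$. Then $\theta(1)=\theta(3)=(\varepsilon,\tau)$ and $\theta(2)=(\tau,\varepsilon)$. Take $a_1=2$ and $R_1^{\max}=5/4$. For $\varepsilon\le1/2$, the cap of Region 1 reads $y+\tau\le5/4$.

As $\varepsilon\to0$, the function $S$ converges uniformly, together with its derivatives, to $\sqrt y\,(1+2\sqrt\tau)$. In this limit,

$$y\partial_yJ_1=S/2-2\le-1/2,\qquad\tau\partial_\tau J_2=\sqrt{y\tau}-c_2.$$

For small $\varepsilon>0$, Region 1 therefore always takes the largest feasible $y$.

- (a) Let $y^{\min}=1/8$ and $c_2=3/5$. Region 1 can always meet its cap. Since $\sqrt{1/4}<3/5<\sqrt{3/8}$, **both $(y,\tau)=(1/4,1)$ and $(3/4,1/2)$ are GNEs**.
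- (b) Let $y^{\min}=1/2$ and $c_2=2$. The only best response of Region 2 is $\tau=1$, which leaves Region 1 no feasible action. **There is no GNE**, although the profile $(1/2,1/2)$ satisfies the cap strictly.

**Example 3: zero opinions give a continuum of equilibria.** Take $K=N=2$, $B^0=\widehat B=W$, $P(n)=I$, $\theta(0)=0$, $a_1=a_2=1$ and $y_{12},y_{21}\in[1/4,1]$. Then $S=4\sqrt{y_{12}y_{21}}$. The derivative of each cost in its own logarithmic variable is $2\sqrt{y_{12}y_{21}}-1$. Every profile with $y_{12}y_{21}=1/4$ is a GNE.

Example 2(b) shows that the hypothesis of Proposition 1(a) cannot be weakened to $\mathcal C\ne\emptyset$. Examples 1, 2(a) and 3 show, respectively, that Proposition 1(b) fails without (6), without uncoupled caps, and without positive opinions. Sharing the caps only removes deviations, so these three examples refute uniqueness under the shared reading too.

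*Remark 3.* Two steps of the argument in [1] do not go through. The auxiliary game treats the products of the $v_{k\ell}(n)$ along paths as independent variables, so its profiles need not come from profiles of $\mathcal G$. Also, the concluding appeal to [3, Thm. 4] can only give one normalized equilibrium for each choice of Rosen's weights, which is weaker than uniqueness of the GNE.

## V. Summary and conclusions

Positive weights on the global reproduction number guarantee neither existence nor uniqueness of a GNE in the game of [1]. With finite costs and logarithmic budgets, however, the game is convex in the logarithms of the regions' own variables. This gives existence whenever each region can always meet its caps. Positive initial opinions make the common spectral cost strongly convex, which gives uniqueness for uncoupled caps under (6). The constant $\kappa$ comes from compactness, and we have not determined its best value.

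## Appendix

### A. Convexity of the costs

We use the Perron–Frobenius theorem [14]: the spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. Since the eigenvalue is simple, it and its normalized eigenvectors depend smoothly on the entries. In particular, each $J_k$ is smooth in $x$.

Call the exponential of an affine function of $x$ a *monomial*. A *path* of length $n\ge0$ is a sequence $\ell_0,\dots,\ell_n$ with $\theta_{\ell_0}(0)>0$ and $\ell_j\in\widehat{\mathcal N}_{\ell_{j+1}}(j)$ for $j<n$. By (1), $\theta_k(n)$ is the sum of the monomials

$$w=\theta_{\ell_0}(0)\prod_{j<n}p_{\ell_{j+1}\ell_j}(j)\,v_{\ell_{j+1}\ell_j}(j)$$

over the paths of length $n$ that end at $k$. For $\ell\in\mathcal N_k$, the entry $M_{k\ell}(n)$ is therefore the sum of the monomial $y_{k\ell}/\gamma_k$ and the monomials $\widehat\beta_{k\ell}w/\gamma_k$. Hence $\theta_k(n)$ and $R_k(n)$ are convex in $x$. It follows that $\mathcal C$ and the graph of each $\mathcal C_k$ are compact and convex.

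**Lemma 1.** *The function $S$ is convex, and hence so is each $J_k$. If all $\theta_k(0)$ are positive, there is $\mu>0$ such that*

$$(x'-x'')^\top\big(\nabla S(x')-\nabla S(x'')\big)\ge\mu\|x'-x''\|^2\quad\text{for all }x',x''\in X.\tag{8}$$

**Proof.** *Convexity.* Fix $n$. Let $M',M'',M$ be the values of $M(n)$ at $x'$, at $x''$ and at $x=(x'+x'')/2$. Let $r',r''$ be the right Perron vectors of $M',M''$, each with sum $1$, and put $r_k=\sqrt{r'_kr''_k}$. Let $q$ be the left Perron vector of $M$ with $q^\top r=1$. For each monomial $m$ in the entry $(k,\ell)$, set

$$\alpha'_m=m(x')\,r'_\ell/r'_k,\qquad\alpha''_m=m(x'')\,r''_\ell/r''_k.$$

Note that $m(x)=\sqrt{m(x')m(x'')}$. Summing over the monomials of row $k$ gives

$$\sum_m\alpha'_m=\rho(M'),\qquad\sum_m\alpha''_m=\rho(M''),\qquad\sum_m\sqrt{\alpha'_m\alpha''_m}=\frac{(Mr)_k}{r_k}.$$

Average over $k$ with the weights $q_kr_k$. Since $q^\top Mr=\rho(M)$, we obtain

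$$\rho(M')+\rho(M'')-2\rho(M)=\sum_kq_kr_k\sum_{m\text{ in row }k}\Big(\sqrt{\alpha'_m}-\sqrt{\alpha''_m}\Big)^2.\tag{9}$$

So $\rho(M(n))$ is midpoint convex. Being continuous, it is convex.

*Strong convexity.* Define $\delta\ge0$ by $\delta^2=S(x')+S(x'')-2S(x)$, which is the sum of (9) over $n$. For a positive function $f$, write $\Delta f=\log f(x')-\log f(x'')$. The constants in $O(\cdot)$ below are uniform over $x',x''\in X$.

The quantities $q_kr_k$, $\alpha'_m$ and $\alpha''_m$ are positive and continuous on the compact set $X\times X$, so they are bounded away from zero. Thus (9) gives $\log\alpha'_m-\log\alpha''_m=O(\delta)$ for every $n$ and $m$. Subtract these relations for two monomials of the same entry. The Perron vectors cancel, leaving

$$\Delta w-\Delta y_{k\ell}=O(\delta)\tag{10}$$

for every $\ell\in\mathcal N_k$ and every path of length at most $N+1$ that ends at $k$. We read off the coordinates of $x'-x''$ in three steps.

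1. The path of length $0$ has the constant monomial $w=\theta_k(0)>0$. So $\Delta y_{k\ell}=O(\delta)$.
2. Each $\mathcal N_k$ is nonempty by irreducibility. So (10) gives $\Delta w=O(\delta)$ for every path.
3. Let $\ell\in\widehat{\mathcal N}_k(n)$. Some path of length $n$ ends at $\ell$, because no $P(j)$ has a zero row and all initial opinions are positive. Appending $k$ multiplies its monomial by $p_{k\ell}(n)v_{k\ell}(n)$. So $\Delta v_{k\ell}(n)=O(\delta)$.

Hence $\|x'-x''\|\le C\delta$ for some constant $C>0$. Adding the tangent inequalities for the convex function $S$ at $x'$ and $x''$, both evaluated at $x$, gives

$$\delta^2\le\tfrac12(x'-x'')^\top\big(\nabla S(x')-\nabla S(x'')\big).$$

This proves (8) with $\mu=2/C^2$. ∎

### B. Proof of Proposition 1

***Existence, part (a).*** We use Debreu's theorem [8] in the following standard form (see [11]). Let the sets $X_k$ be nonempty, compact and convex. Let each $J_k$ be continuous on $X$ and convex in $x_k$. Let each correspondence $\mathcal C_k:X_{-k}\rightrightarrows X_k$ be lower semicontinuous, with closed graph and nonempty convex values. Then a GNE exists.

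By Appendix-A, only lower semicontinuity remains to be checked (cf. [9]). Let $z^j\to z$ in $X_{-k}$ with $z^j\ne z$, and let $x_k\in\mathcal C_k(z)$. Put

$$t_j=\|z^j-z\|^{1/2},\qquad\tilde z^j=z+(z^j-z)/t_j,$$

so that $t_j\to0$ and $\tilde z^j\to z$. For large $j$, the point $\tilde z^j$ lies in the polytope $X_{-k}$. Indeed, the defining inequalities that are tight at $z$ hold on the whole ray from $z$ through $z^j$, and the others hold near $z$.

Choose any $\tilde x_k^j\in\mathcal C_k(\tilde z^j)$. Since $z^j=(1-t_j)z+t_j\tilde z^j$ and the graph of $\mathcal C_k$ is convex, the point $(1-t_j)x_k+t_j\tilde x^j_k$ lies in $\mathcal C_k(z^j)$ for large $j$. These points converge to $x_k$, as required.

***Existence and uniqueness, part (b).*** Let $\Lambda>0$ be a common Lipschitz constant on $X$ for the gradients of the functions $\sum_nR_k(n)$ and $\sum_n\theta_k(n)$. Set

$$\kappa=\frac{\sqrt K\,\Lambda}{\mu},\qquad\eta=\max_k\frac{b_k^{\rm local}+d_k}{b_k^{\rm global}}.$$

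Condition (6) gives $\kappa\eta<1$. By (3), and because $A_k$ is affine, each of the $K$ blocks of $F-\nabla S$ is $\Lambda\eta$-Lipschitz. So (8) yields

$$(x'-x'')^\top\big(F(x')-F(x'')\big)\ge\nu\|x'-x''\|^2,\qquad\nu=\mu(1-\kappa\eta)>0.$$

Let $L\ge\nu$ be a Lipschitz constant of $F$ on $X$. Projection onto a closed convex set does not increase distances, so

$$\|T(x')-T(x'')\|^2\le(1-2h\nu+h^2L^2)\,\|x'-x''\|^2.\tag{11}$$

For $0<h<2\nu/L^2$, the map $T$ is thus a contraction of $\mathcal C$. Hence (7) has exactly one solution.

When the caps are uncoupled, $\mathcal C=\prod_k\mathcal C_k$. Then (7) splits into the conditions

$$\nabla_{x_k}J_k(x^\star)^\top(x_k-x^\star_k)\ge0\quad\text{for all }x_k\in\mathcal C_k\text{ and }k\in\mathcal K.$$

Since each $J_k$ is convex, these hold exactly when $x^\star$ is a GNE. ∎

### C. Proof of Proposition 2

By Appendix-A, $J$ is convex and $\mathcal C$ is defined by convex inequalities. The vector $x$ has at most $K^2+(N+1)K^2$ coordinates. ∎

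### D. Proof of Proposition 3

(a) The map $T$ sends the nonempty compact convex set $\mathcal C$ continuously into itself, so it has a fixed point $x^\star$ by Brouwer's theorem. If $(x_k,x^\star_{-k})\in\mathcal C$, then convexity and (7) give

$$J_k(x_k,x^\star_{-k})-J_k(x^\star)\ge\nabla_{x_k}J_k(x^\star)^\top(x_k-x_k^\star)\ge0.$$

(b) The derivation of (11) did not use that the caps are uncoupled. Uniqueness and geometric convergence therefore follow from the contraction principle. The last claim was proved at the end of Appendix-B. ∎

## References

[1] O. Lindamulage De Silva, S. Lasaulce, I.-C. Morărescu and V. S. Varma, "A game theory analysis of decentralized epidemic management with opinion dynamics," arXiv:2407.05020, 2024. All statements and numbers cited refer to this version.

[2] O. Lindamulage De Silva, S. Lasaulce and I.-C. Morărescu, "On the efficiency of decentralized epidemic management and application to Covid-19," arXiv:2106.06220, 2021.

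[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[4] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math. Oxford (2)*, vol. 12, pp. 283–284, 1961.

[5] R. D. Nussbaum, "Convexity and log convexity for the spectral radius," *Linear Algebra Appl.*, vol. 73, 1986.

[6] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie and G. Pappas, "Optimal resource allocation for network protection against spreading processes," arXiv:1309.6270, 2013.

[7] K. D. Smith and F. Bullo, "Convex optimization of the basic reproduction number," arXiv:2109.07643, 2021.

[8] G. Debreu, "A social equilibrium existence theorem," *Proc. Natl. Acad. Sci. USA*, vol. 38, pp. 886–893, 1952.

[9] P. Maćkowiak, "Some remarks on lower hemicontinuity of convex multivalued mappings," *Economic Theory*, vol. 28, pp. 227–233, 2006.

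[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003, Ch. 12.

[11] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *4OR*, vol. 5, 2007.

[12] P. Jordan and M. Kamgarpour, "Nash equilibria in games with playerwise concave coupling constraints: existence and computation," arXiv:2509.14032, 2025.

[13] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[14] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*, SIAM, 2000, Ch. 8.
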